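# An Exact Selection Law for Slowly Annealed Gibbs Sampling in the Planar Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak field makes one of the two low-temperature modes of an Ising model more probable than the other, but annealed Gibbs samples keep only a fraction $c$ of the log-odds between them. Ali, Khan and Ahmad obtained a law for $c$ in the Curie–Weiss model from a drift-and-noise approximation. We prove a law for the nearest-neighbor model on the $L\times L$ torus, for linear ramps whose length $T$ is at least a large power of $L$. In a field of order $L^{-2}$, the samples are correct within each mode. Their mode proportions, however, are those of equilibrium at a freezing temperature, where the surface tension equals $\log T/2L$. When $\log L\ll\log T\ll L$, this gives $c\sim\mathrm{const}\cdot(\log T/L)^{1/8}$ with an explicit constant, so doubling $c$ means raising $T$ to the power $256$. We also find the exact exponential rate of cooling time at which the proportions become correct, and the limiting selection probability for every field strength. At a constant weak field, no other slow cooling schedule of the same length does better. Varying the field inversely with the spontaneous magnetization restores the proportions, to any fixed accuracy, in polynomial time.

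## 1 Introduction

Annealing is used to reach the modes of a distribution, but nothing forces it to reach them in the right proportions [18]. Ali, Khan and Ahmad [1] asked how large the error is and where it comes from. For the Curie–Weiss model they linearized the dynamics of the magnetization near the transition, and found that the retained fraction $c$ of the log-odds grows as the fourth root of the cooling time. Their derivation is an approximation, checked numerically, and it depends on the model being fully connected.

We answer their question for slow cooling of the planar Ising model. Here no single variable describes a run, and the run must cross a critical point with fluctuations on all scales. The answer can still be given in closed form. A slow run keeps switching between the modes for some time after they form. It stops when a switch takes as long as the whole ramp, and the samples inherit the equilibrium proportions of that moment. A switch on the $L\times L$ torus needs two interfaces of length $L$, so this moment is fixed by Onsager's surface tension. The proportions at that moment are fixed by the Onsager–Yang magnetization $m(\beta)$.

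For a field of order $L^{-2}$ and a linear ramp of $T$ sweeps that ends at the inverse temperature $\beta_f>\beta_c$, we prove

$$
c\sim\frac{2^{1/16}\beta_c}{\beta_f\,m(\beta_f)}\Big(\frac{\log T}{L}\Big)^{1/8}
\qquad\text{when }\log L\ll\log T\ll L. \tag{1}
$$

The general law (Theorem 3) covers all $T\ge L^a$, including exponentially long ramps, with an error that tends to zero as the constant $a$ grows. The failure it describes can be severe. In the field $L^{-1.9}$ the model puts almost all its probability on the favored mode. Yet if $T\ge L^a$ and $\log T=o(L^{1/5})$, asymptotically half of the runs end in the other one.

We also ask whether a different schedule helps. Among slow schedules that never reheat, changing the shape of the cooling curve does not. Changing the field along with the temperature does, and in polynomial time (Section 4).

The proof has two main difficulties. For subexponential $T$ the freezing temperature tends to the critical one, so estimates at a fixed temperature do not apply. Near freezing, moreover, the run is neither in equilibrium nor confined to a mode, and the switching rates are not known precisely. We prove estimates that are uniform in the temperature, and we use monotonicity to determine the proportions without the rates.

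## 2 Background

**The planar Ising model.** A configuration $\sigma$ assigns a spin $\pm1$ to each of the $N=L^2$ sites of the torus $(\mathbb Z/L\mathbb Z)^2$. With $M(\sigma)=\sum_i\sigma_i$, the equilibrium distribution is

$$
\pi_{\beta,h}(\sigma)\propto\exp\Big[\beta\sum_{\{i,j\}\text{ neighbors}}\sigma_i\sigma_j+hM(\sigma)\Big].
$$

A *field* $G$ corresponds to $h=\beta G$. The transition is at $\beta_c=\frac12\log(1+\sqrt2)$, and we fix a target $\beta_f>\beta_c$. For $\beta>\beta_c$ the surface tension and the spontaneous magnetization are [19, 23]

$$
\tau(\beta)=2\beta+\log\tanh\beta,\qquad m(\beta)=\big(1-\sinh^{-4}2\beta\big)^{1/8}.
$$

Both are zero for $\beta\le\beta_c$. The ratio $m^8/\tau$ is smooth and positive on $[\beta_c,\infty)$, with the value $2\sqrt2$ at $\beta_c$.

**Gibbs sampling and annealing.** Each spin is redrawn from its conditional distribution at rate one, so time is counted in sweeps. We write $\mathcal L$ for the generator and $\mathcal E(f)=\sum_i\pi(\operatorname{Var}_if)$ for the Dirichlet form, where $\operatorname{Var}_i$ is the variance given all spins but $\sigma_i$. All runs are driven by the same clocks and uniform variables. This coupling preserves the sitewise order of configurations and is increasing in $h$. The *linear ramp* of length $T$ starts from independent fair spins and uses $\beta(t)=\beta_ft/T$ at a constant field $G$. Its final configuration is the sample. Distances between laws are in total variation.

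**The modes and the bottleneck.** Near the transition, a geometric definition of the modes is easier to use than the sign of $M$. Extend $\sigma$ periodically to $\mathbb Z^2$. A *cluster* is a connected component of equal spins, where sites that differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$ are adjacent. Define

- $\Omega^+$: all minus clusters are finite;
- $\Omega^-$: all plus clusters are finite;
- $\mathcal B$: both signs have a cluster of sup-norm diameter at least $L-2$.

A finite cluster contains no two copies of a site, so it has at most $N$ sites. By the Hex lemma every square is crossed by a cluster, so some cluster is infinite. Hence the *modes* $\Omega^\pm$ are disjoint, and a configuration in neither lies in the *bottleneck* $\mathcal B$.

A run can leave a mode only from $\mathcal B$. Indeed, in $\Omega^+\setminus\mathcal B$ no minus cluster is adjacent to two copies of a site, so one flip cannot create an infinite minus cluster. We write $\nu^\pm=\pi(\cdot\mid\Omega^\pm)$. By reversibility the moves inside a mode cancel in $\nu^\pm(\mathcal Lf)$, which gives

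$$
|\nu^\pm(\mathcal Lf)|\le N\nu^\pm(\mathcal B)\qquad\text{for }0\le f\le1. \tag{2}
$$

**What we measure.** Let $q_{\rm chain}$ and $q_{\rm eq}$ be the probabilities of $M>0$ for the sample and for the target. Following [1], set $c=\operatorname{logit}q_{\rm chain}/\operatorname{logit}q_{\rm eq}$, where $\operatorname{logit}q=\log[q/(1-q)]$. Estimate (E4) below shows that at the target the sign of $M$ identifies the mode, up to a negligible probability.

## 3 The selection law

We first state four estimates at fixed parameters. We then follow a run through the cooling, and finally read off the law. Set

$$
h_L=L^{-15/8}(\log L)^{-1/8},\qquad \kappa=\frac{L\,\tau(\beta)}{\log L}.
$$

We call $(\beta,h)$ *admissible* if $0\le\beta\le\beta_f$ and $|h|\le h_L$. The number $\kappa$ measures how far the modes have separated.

**Proposition 1.** *For every $\varepsilon\in(0,\frac12)$ and $B\ge1$ there are constants $C$ and $K$ such that, for large $L$ and all admissible $(\beta,h)$:*

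*(E1) If $0\le f\le1$, then $\operatorname{Var}_\pi f\le L^Ce^{(2+\varepsilon)L\tau}\,\mathcal E(f)+L^{-B}$.*

*If in addition $\kappa\ge K$, then:*

*(E2) $\pi(\mathcal B)\le e^{-(2-\varepsilon)L\tau}\min\{\pi(\Omega^+),\pi(\Omega^-)\}$.*

*(E3) At fixed $(\beta,h)$, the runs started from $\nu^\pm$ and from the constant configuration $\pm\mathbf 1$ agree at time $t_0=L^C$ with probability at least $1-L^{-B}$. Their laws at that time are within $L^{-B}$ of $\nu^\pm$.*

*(E4) $\big|\log[\pi(\Omega^+)/\pi(\Omega^-)]-2hNm\big|\le\varepsilon|h|Nm$. At $\beta=\beta_f$, also $\nu^\pm(\pm M\le0)\le L^{-B}$.*

The proof is in Appendices A–D. The exponents in (E1) and (E2) match, and this is what makes the law exact.

**Three stages.** A *cooling path* is a continuous, piecewise $C^1$ path of admissible parameters $(\beta(t),h(t))$, $0\le t\le T$. It starts at $(0,0)$, $\beta$ is nondecreasing with $\beta(T)=\beta_f$, and $\int|\dot h|\le1$. Its *speed* is $s(t)=|\dot\beta|+|\dot h|$. A run along it starts from independent fair spins. We write $\pi_t$ and $\nu_t^\pm$ for the measures at time $t$, and $w(t)=\pi_t(\Omega^+)$.

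Given $\varepsilon$ and a bound $s\le\gamma$, let $t_-$ and $t_+$ be the first times at which, respectively,

$$
2L\tau\ge(1-\varepsilon)\log(1/\gamma)\qquad\text{and}\qquad 2L\tau\ge(1+\varepsilon)\log T,
$$

or $T$ if there is no such time. The interval $[t_-,t_+]$ is the *freezing window*. Before it the run is in equilibrium, and after it the run stays in its mode.

**Theorem 2 (freezing).** *For every $\varepsilon\in(0,\frac12)$ and $A\ge1$ there is $a$ such that the following holds for large $L$. Suppose that a cooling path has speed at most $\gamma\le L^{-a}$, and that $1/L\le w\le1-1/L$ on its freezing window. Then, for some $t_*\in[t_-,t_+]$, the law of the sample is within $L^{-A}$ of*

$$
w(t_*)\,\nu_T^++(1-w(t_*))\,\nu_T^-.
$$

*Proof.* Apply Proposition 1 with $B=2A+10$, and then take $a$ large. We write $\approx$ for equality up to $O(L^{-A-1})$. Since $T\ge\beta_f/\gamma$, we have $t_-\le t_+$. From $t_-$ on, $\kappa\ge a/4\ge\max(K,B)$, so (E2) and (E3) apply and $\pi_t(\mathcal B)\le L^{-B}$.

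Let $\zeta_t=\partial_t\log\pi_t$. It has mean zero and $|\zeta_t|\le4Ns(t)$, and $\int s\le\beta_f+1$. For a terminal time $t'$ and $0\le f\le1$, let $v_t(\sigma)=\mathbb E[f(X_{t'})\mid X_t=\sigma]$, where $X$ is the run. The backward equation $\partial_tv_t=-\mathcal L_tv_t$ gives

$$
\frac{d}{dt}\pi_t(v_t)=\pi_t(\zeta_tv_t),\qquad
\frac{d}{dt}\pi_t(v_t^2)=2\mathcal E_t(v_t)+\pi_t(\zeta_tv_t^2). \tag{3}
$$

The second identity implies $\int_0^{t'}\mathcal E_t(v_t)\,dt=O(N)$.

Over $t_0$ sweeps, a run agrees with one whose parameters are held fixed, except with probability $O(N\gamma t_0^2)\le L^{-B}$. The measures $\nu_t^\pm$ move by $O(N\gamma t_0)$ in that time. So (E3) also holds along the path after $t_-$, with errors $O(L^{-B})$. In particular,

$$
\nu_t^\pm\big(|v_t-v_t(\pm\mathbf 1)|\big)=O(L^{-B})\qquad\text{for }t_-\le t\le t'-t_0. \tag{4}
$$

*Before the window.* Take $t'=t_-$. Up to this time the coefficient in (E1) is at most $L^C\gamma^{-1+\varepsilon/2}$. The run starts from $\pi_0$, so (3) and the Cauchy–Schwarz inequality give

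$$
|\pi_{t_-}(f)-\mathbb Ef(X_{t_-})|
\le4N\int_0^{t_-}s\,(\operatorname{Var}_{\pi_t}v_t)^{1/2}\,dt
\le O(N)\big(NL^C\gamma^{\varepsilon/2}+L^{-B}\big)^{1/2}\approx0.
$$

Thus the law at $t_-$ is $\approx\pi_{t_-}$.

*In the window, the law remains a mixture.* If $t_+-t_-\le t_0$, then by (3) the law at $t_+$ is $\approx\pi_{t_+}$, which is within $L^{-B}$ of a mixture of $\nu_{t_+}^\pm$. Otherwise, cut the window into $O(N)$ intervals, each lasting at least $t_0$ and each with $\int s\le3/N$. This is possible because $\gamma t_0\le1/N$.

Start one such interval $[t_1,t_2]$ from any mixture of $\nu_{t_1}^\pm$. The density $\varphi_t$ of the law with respect to $\pi_t$ is initially at most $2L$. It solves $\partial_t\varphi_t=\mathcal L_t\varphi_t-\zeta_t\varphi_t$, so it stays below $2e^{12}L$ by the maximum principle. Except with probability $O(L^{1-B})$, the run therefore lies in a mode $\Omega^\pm$ at time $t_2-t_0$, and merges by time $t_2$ with the run started from $\pm\mathbf 1$ at $t_2-t_0$. The latter run is independent of the past, and its law at $t_2$ is within $O(L^{-B})$ of $\nu_{t_2}^\pm$. So the law at $t_2$ is within $O(L^{1-B})$ of a mixture. Adding these errors, the law at $t_+$ is $\approx q\nu_{t_+}^++(1-q)\nu_{t_+}^-$ for some $q$.

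*The weight is an average of equilibrium weights.* Take $t'=t_+$ and $f=\mathbf 1_{\Omega^+}$, and set $D(t)=v_t(+\mathbf 1)-v_t(-\mathbf 1)$. Since $f$ is increasing, so is $v_t$, and $D=\max v_t-\min v_t$. Earlier values of $v$ are averages of later ones. Hence $D$ is nonnegative and nondecreasing, with $D(t_+)=1$.

By (4), for $t_-\le t\le t_+-t_0$ the function $v_t$ is within $O(L^{-B})$ of $v_t(-\mathbf 1)+D(t)\mathbf 1_{\Omega^+}$ in $L^1(\pi_t)$. As $\pi_t(\zeta_t\mathbf 1_{\Omega^+})=\dot w$, we get

$$
\pi_t(\zeta_tv_t)=\dot w(t)D(t)+O\big(Ns(t)L^{-B}\big).
$$

In the last $t_0$ sweeps, both $\pi_t(\zeta_tv_t)$ and $\dot wD$ are $O(N\gamma)$. Integrating (3), and then integrating by parts,

$$
q\approx\pi_{t_-}(v_{t_-})\approx w(t_+)-\int_{t_-}^{t_+}\dot wD\,dt
=w(t_-)D(t_-)+\int_{t_-}^{t_+}w\,dD. \tag{5}
$$

The right side is the mean of $w$ under a probability measure on the window. By continuity it equals $w(t_*)$ for some $t_*$ in the window.

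*After the window.* Suppose that $t_+<T$, and take $t'=T$ and any $f$ with values in $[0,1]$. We have

$$
\frac{d}{dt}\nu_t^\pm(v_t)=-\nu_t^\pm(\mathcal L_tv_t)+\operatorname{Cov}_{\nu_t^\pm}(\zeta_t,v_t).
$$

For $t\ge t_+$, (2) and (E2) bound the first term by $NT^{-1-\varepsilon/4}$. By (4), the integral of the second is $O(NL^{-B}+N\gamma t_0)$. So a run started from $\nu_{t_+}^\pm$ ends with a law $\approx\nu_T^\pm$. ∎

**The selection law.** Define the *freezing point* $\beta_*$ as the largest $\beta\le\beta_f$ with $2L\tau(\beta)\le\log T$, and let

$$
\ell_*=2\beta_*\,m(\beta_*)\,NG.
$$

**Theorem 3 (selection law).** *For every $\varepsilon>0$ and $A\ge1$ there is $a$ such that the following holds for large $L$, every linear ramp of length $T\ge L^a$, and every field $G\ge0$.*

*(a) $\big|q_{\rm chain}-(1+e^{-\ell_*})^{-1}\big|\le\varepsilon$.*

*(b) If $\ell_*\le A$, then $|\operatorname{logit}q_{\rm chain}-\ell_*|\le\varepsilon\ell_*+L^{-A}$, and the law of the sample is within $L^{-A}$ of $q_{\rm chain}\nu_T^++(1-q_{\rm chain})\nu_T^-$.*

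*Proof.* We begin with (b). Since $\tau(\beta_*)\ge a\log L/2L$, the condition $\ell_*\le A$ gives $G=O(Aa^{-1/8}h_L)$. For large $a$ the ramp is therefore a cooling path, with speed at most $\gamma=2\beta_f/T$.

Define its freezing window with a small $\varepsilon'$. On the window, $\tau/\tau(\beta_*)\in[1-2\varepsilon',1+\varepsilon']$, and so $\beta m(\beta)=(1+O(\varepsilon'))\beta_*m(\beta_*)$. By (E2) and (E4),

$$
\operatorname{logit}w(t)=(1+O(\varepsilon'))\,\ell_*+O(L^{-A-1})
$$

throughout the window. In particular $w$ stays away from $0$ and $1$, and Theorem 2 applies with accuracy $L^{-A-1}$. The second part of (E4) gives $q_{\rm chain}=w(t_*)+O(L^{-A-1})$, which proves (b).

For (a), choose $A'\ge1$ with $e^{-A'}<\varepsilon/2$. Part (b), with $A'$ and a smaller $\varepsilon$, proves (a) with error $\varepsilon/2$ whenever $\ell_*\le A'$. The probability $q_{\rm chain}$ increases with $G$, so for $\ell_*>A'$ both terms in (a) lie in $[1-\varepsilon,1]$. ∎

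**Corollary 4.** *Fix $NG>0$. If $L\to\infty$ and $\log T/\log L\to\infty$, then on linear ramps*

$$
c\sim c_{\rm sel}:=\frac{\beta_*\,m(\beta_*)}{\beta_f\,m(\beta_f)}. \tag{6}
$$

*In this regime, $c\to1$ if and only if $\liminf\log T/L\ge2\tau(\beta_f)$, and (1) holds if $\log T=o(L)$. For $T\ge L^a$ with $a=a(\varepsilon)$ fixed, $|c/c_{\rm sel}-1|\le\varepsilon$ for large $L$.*

*Proof.* By (E2) and (E4), $\operatorname{logit}q_{\rm eq}\to2\beta_fm(\beta_f)NG$. The number $\ell_*$ is bounded and at least of order $L^{-1/8}$, so Theorem 3(b) gives (6) and the last claim. The criterion for $c\to1$ follows because $\beta m(\beta)$ is strictly increasing above $\beta_c$. If $\log T=o(L)$, then $\beta_*\to\beta_c$ and $m(\beta_*)^8\sim2\sqrt2\,\tau(\beta_*)=\sqrt2\log T/L$. ∎

By Theorem 3(a), a subexponential slow ramp responds appreciably only to fields of order at least $L^{-15/8}(\log T)^{-1/8}$. The target responds to fields of order $L^{-2}$. The example in the introduction lies between these two scales.

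## 4 Other schedules

Theorem 2 applies to any slow cooling path. It shows that the samples have the right proportions if the *equilibrium* proportions are right in the freezing window. By (E4), this holds when $h\,m(\beta)$ is kept constant.

Given $a$, define $\beta_1$ by $L\tau(\beta_1)=\frac a5\log L$. The *compensated ramp* uses $\beta(t)=\beta_ft/T$ and

$$
h=\beta_fG\,\frac{m(\beta_f)}{m(\beta)}\qquad\text{for }\beta\ge\beta_1,
$$

with $h$ proportional to $\beta$ on $[0,\beta_1]$. It ends at the same target as the linear ramp.

**Theorem 5.** *Fix $NG>0$ and $\varepsilon>0$. For a sufficiently large constant $a$ and large $L$:*

*(a) Every cooling path of length $T$ with constant field $G$ and speed at most $L^{-a}$ has $c\le(1+\varepsilon)c_{\rm sel}$.*

*(b) For every $T\ge L^a$, the sample of the compensated ramp is within $\varepsilon$ of the target distribution.*

*Proof.* In (a), $\tau\le(1+\varepsilon')\tau(\beta_*)$ on the freezing window. So $\operatorname{logit}w$ is bounded there and at most $(1+O(\varepsilon'))\ell_*$, and we conclude as in Theorem 3(b) and Corollary 4.

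In (b), $\max h=O(a^{-1/8}h_L)$ and $|dh/d\beta|=O(h_L/\tau(\beta_1))=o(1)$. The ramp is thus a cooling path with speed at most $2\beta_f/T$, and its freezing window lies in $\{\beta\ge\beta_1\}$. By (E2) and (E4), $\operatorname{logit}w=(1+O(\varepsilon'))\,2\beta_fm(\beta_f)NG$ both on the window and at time $T$. The target is within $o(1)$ of $w(T)\nu_T^++(1-w(T))\nu_T^-$, so Theorem 2 with small $\varepsilon'$ proves the claim. ∎

## 5 Limitations and related work

The results are asymptotic, and the exponent $a$ is large and not computed. They do not cover faster ramps, on which a run leaves equilibrium before the transition. That is the regime of the derivation in [1], so our law neither proves nor contradicts theirs. For $T=L^a$ with fixed $a$, we determine $c$ only up to a factor $1\pm\varepsilon$. Theorem 5(a) excludes reheating and sudden changes of temperature. The proof of Proposition 1 uses planarity and the exact solution.

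**Related work.** The idea that populations freeze when a barrier outlasts the cooling is old in physics; see [11] for two-level systems. We know of no earlier proof of a law for the mode proportions after annealing through a lattice critical point.

At a fixed low temperature and with free boundary, the surface tension is known to govern the spectral gap [2, 14]. Lubetzky and Sly [13] proved polynomial mixing at $\beta_c$, and Lemma 7 adapts their recursion. Gheissari and Sinclair [5] proved fast mixing within a phase at fixed $\beta>\beta_c$, and our proof of (E3) uses their comparison with plus-boundary boxes. Recent work treats biased initial states [6] and plus boundary conditions [4], also at fixed temperature.

Weak Poincaré inequalities such as (E1) were applied to annealing in [10]. He et al. [9] bound the annealing error when mass can move between modes, or when the mode weights are supplied at the start. The first and last stages of Theorem 2 are arguments of that kind, and identity (5) handles the stage between them. Preserving mode weights along a tempering path was proposed in [22]. The Ising ferromagnet has long been tractable by other methods [12], so the point of Theorem 5(b) is that single-spin annealing suffices.

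**Conclusion.** In a weak field, slowly annealed samples of the planar Ising model have the mode proportions of the temperature at which $2L\tau=\log T$. At a constant field of order $L^{-2}$, slow cooling reaches the target proportions only at the time scale $e^{2L\tau(\beta_f)}$. A compensated field reaches them in polynomial time. The law for fast ramps is not settled here.

## Appendix A. Equilibrium estimates

From here on $L$ is large, and $C$ depends only on $\beta_f$ and on any subscripts. Distances are in the sup norm, and $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$. We write $\pi_Q^\eta$ for the Ising measure on $Q$ with the spins $\eta$ outside, and $M_Q$ for the sum of the spins in $Q$. A bar, as in $\bar\pi$, means $h=0$. A *rectangle* is a product of two arcs of $\mathbb Z/L\mathbb Z$, either of which may be the whole circle.

**Results used.** We use the FKG, Griffiths and GHS [7] inequalities. We also use the random-cluster (FK) representation with edge parameter $p=1-e^{-2\beta}$, its duality, and its comparison between boundary conditions [8]. For $\beta>\beta_c$, let $\hat\beta$ be the dual point, $\tanh\hat\beta=e^{-2\beta}$, and let $g(n)=\langle\sigma_0\sigma_{(n,0)}\rangle_{\hat\beta}$ on $\mathbb Z^2$. Three further results are needed.

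- The plus state has magnetization $m(\beta)$, and $n^{-1}\log g(n)\to-\tau(\beta)$ [15, 19, 23].
- The function $g$ is nonincreasing and $\langle\sigma_0\sigma_j\rangle_{\hat\beta}\le g(|j|)$ [16]. For $|z|>n$, $\langle\sigma_0\sigma_z\rangle\le\sum_{|j|=n}\langle\sigma_0\sigma_j\rangle\langle\sigma_j\sigma_z\rangle$ [21].
- Suppose that a rectangle has sides comparable to $n$ and $|p-p_c|\le\lambda/n$. Then its FK crossing probabilities are bounded away from $0$ and $1$, uniformly in $n$ and in the boundary condition. The bounds depend on $\lambda$ and the aspect ratio [3, Theorem 1.3].

**Dual connections.** Let $\beta_c<\beta\le\beta_f+1$. Griffiths' inequality and the second item give $g(n)g(k)\le g(n+k)\le8n\,g(n)g(k)$. Iterating, and using the first item,

$$
\frac{e^{-\tau n}}{8n}\le g(n)\le e^{-\tau n}. \tag{7}
$$

Under any boundary condition, the center of a dual box of radius $n$ is dual-connected to its boundary with probability at most

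$$
\psi(n):=Cne^{-\tau n}. \tag{8}
$$

Indeed, this probability is at most the magnetization at the center of $\Lambda_{n-1}$ with plus boundary at $\hat\beta$. By GHS, the magnetization is at most its linearization in the boundary field, which is at most $Cn\,g(n-1)$.

Next, for $\tau n\ge1$,

$$
m\le\bar\pi^+_{\Lambda_n}(\sigma_0)\le m+Cn^2e^{-\tau n/2}. \tag{9}
$$

The lower bound is monotonicity in the volume. For the upper bound, consider the FK measure on $\mathbb Z^2$. By (8), except with probability $Cn^2e^{-\tau n/2}$, an open circuit in $\Lambda_n$ surrounds $\Lambda_{n/2}$ and $\Lambda_{n/2}$ is connected to infinity. Given the outermost such circuit, the origin is connected to it with probability at least $\bar\pi^+_{\Lambda_n}(\sigma_0)$. The three events together connect the origin to infinity, which has probability $m$.

**The effect of the field.** For $1\le r\le L$, set

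$$
\theta(r)=\Big(\tau+\frac{\log L}{r}\Big)^{1/8},\qquad
u(r)=h_Lr^2\theta(r)=\Big(\frac rL\Big)^2\Big(\kappa+\frac Lr\Big)^{1/8}.
$$

The function $u$ is increasing, and $u(L)=(1+\kappa)^{1/8}$.

**Lemma 6.** *Let $(\beta,h)$ be admissible, and let $Q$ be a rectangle with sides at most $r$. Then $\bar\pi_Q^+(M_Q^2)\le Cr^4\theta(r)^2$. For every $\eta$ and every $k\in\mathbb Z$, the density $W=d\pi_Q^\eta/d\bar\pi_Q^\eta$ satisfies*

$$
\bar\pi_Q^\eta(W^k)\le\exp\big[C_k\big(u(r)+u(r)^2\big)\big].
$$

*Proof.* We first claim that $\bar\pi^+_{\Lambda_n}(\sigma_0)\le C\theta(n)$ for $n\le L$. This is trivial for $n\le6\log L$. Otherwise, raise $\beta$ until $\tau$ has grown by $6\log L/n$, and apply (9).

Let $d_i$ be the distance from $i$ to the complement of $Q$, capped at $r$, and let $d_{ij}=\max(1,|i-j|)$. Impose plus spins outside two separated boxes around $i$ and $j$. Griffiths' inequality and the claim give

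$$
\bar\pi_Q^+(\sigma_i\sigma_j)\le C\theta(d_i\wedge d_{ij})\,\theta(d_j\wedge d_{ij})\le C\big[\theta(d_i)^2+\theta(d_j)^2+\theta(d_{ij})^2\big].
$$

Summing with $\theta(n)\le(r/n)^{1/8}\theta(r)$ proves the first bound.

For $x\ge0$, monotonicity in $\eta$ and GHS give

$$
\log\bar\pi_Q^\eta(e^{xM_Q})\le x\,\bar\pi_Q^+(M_Q)+\tfrac12x^2\,\bar\pi_Q^+(M_Q^2).
$$

By spin-flip symmetry the same bound holds for $e^{-xM_Q}$. Finally, $W=e^{hM_Q}/\bar\pi_Q^\eta(e^{hM_Q})$ and $1/\bar\pi_Q^\eta(e^{hM_Q})\le\bar\pi_Q^\eta(e^{-hM_Q})$, which gives the second bound. ∎

## Appendix B. Relaxation: proof of (E1)

The *relaxation time* is the least $t_{\rm rel}$ with $\operatorname{Var}f\le t_{\rm rel}\,\mathcal E(f)$ for all $f$.

**Lemma 7.** *Let $(\beta,h)$ be admissible, and let $Q$ be a rectangle with sides $r\ge b$, where $b<L$. Suppose that $h=0$ or $u(r)\le1$. Under any boundary condition,*

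$$
t_{\rm rel}(Q)\le L^C\exp\big[C\tau b\,(1+\log(r/b))\big].
$$

*Proof.* The claim is clear for bounded $r$. Otherwise, say that the long side is horizontal. Cover $Q$ by two rectangles $Q_1,Q_2$ of height $b$ and width $\lceil2r/3\rceil$. Place them at the two ends, or opposite each other if the long side is a circle. They overlap in one or two rectangles of width at least $r/7$.

Under any FK boundary condition, an overlap rectangle has no open horizontal crossing with probability at least $e^{-C(1+\tau b)}$. To see this, build a vertical dual crossing from $O(1+\tau b)$ dual crossings of rectangles with sides of order $\min(b,1/\tau)$. Each has probability bounded below by the result of [3], and FKG combines them. For $\beta\le\beta_c$ use monotonicity in $p$. For bounded $1/\tau$, simply close $b$ edges.

We claim that two boundary conditions for $Q_1$ that differ only on $Q\setminus Q_1$ can be coupled to give equal spins on $Q\setminus Q_2$ with probability at least $e^{-C(1+\tau b)}$.

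First let $h=0$. For either boundary condition, the FK edges have the wired law conditioned on a decreasing event: no open path joins boundary spins of opposite signs. By FKG, we can reveal edges one at a time so that both edge configurations lie below a wired sample $\omega$. Reveal in this way all edges touching the set $\mathcal K$ of sites that $\omega$ joins to $Q\setminus Q_1$ within $Q$. The edges from $\mathcal K$ to $Q\setminus\mathcal K$ are closed in both configurations. The spins on $Q\setminus\mathcal K$ then have the same conditional law in both, and we take them equal. If $\omega$ crosses no overlap rectangle, this set contains $Q\setminus Q_2$.

Now let $u(r)\le1$. Let $E$ be the success event of the zero-field coupling, and let $W,W'$ be the densities of Lemma 6 evaluated at its two samples. Weighting the coupling by $\mathbf 1_E\min(W,W')$ gives a measure whose marginals lie below the two laws with field. This measure extends to a coupling of those laws. By Cauchy–Schwarz and Lemma 6, its mass is at least

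$$
\frac{\mathbb P(E)^2}{\mathbb E[1/W+1/W']}\ge\frac{\mathbb P(E)^2}{C}.
$$

This proves the claim.

Redrawing $Q_1$ and then $Q_2$ therefore merges any two configurations with probability at least $e^{-C(1+\tau b)}$. Hence

$$
\operatorname{Var}_Qf\le e^{C(1+\tau b)}\,\pi_Q^\eta\big(\operatorname{Var}_{Q_1}f+\operatorname{Var}_{Q_2}f\big),
$$

and $t_{\rm rel}(Q)\le2e^{C(1+\tau b)}\max t_{\rm rel}(Q_j)$, with the maximum over $j$ and boundary conditions. Iterate, always cutting the longer side. There are $O(\log L)$ steps, and the shorter sides sum to $O(b(1+\log(r/b)))$. ∎

**The cost of one interface.** Let $h=0$, fix a small $\delta>0$, and put $b=\lfloor\delta L\rfloor$. Divide the torus into consecutive horizontal bands $S_0,\dots,S_{J-1}$ with heights between $b$ and $2b$. For a band $S$, let $\phi_S$ be the wired FK measure on the edges touching it. Let $\mathcal D$ be the event that no open path joins the row below $S$ to the row above it. We show that

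$$
\rho:=\min_S\phi_S(\mathcal D)\ge L^{-C_\delta}e^{-L\tau}. \tag{10}
$$

Since $\rho$ decreases with $\beta$, it suffices to treat $\kappa\ge K_\delta$ for a large constant $K_\delta$. Place $O(1/\delta)$ dual vertices around the middle line of $S$, with spacings $l\le b/8$ that sum to $L$. Let $n=\lfloor b/3\rfloor$.

In the box of radius $n$ around such a vertex, the dual configuration dominates the free dual measure. Under that measure the vertex is connected to the next one with probability at least $g(l)-\psi(n)$. This follows by conditioning, in infinite volume, on the cluster of the boundary of the box: the rest has a free law on a subgraph of the box. By (7), (8) and $\kappa\ge K_\delta$, the difference is at least $e^{-\tau l}/16L$. Together these connections wind around $S$ and imply $\mathcal D$, so FKG gives (10).

The partition function $Z_S^\eta$ is proportional to $\phi_S(\mathcal A^\eta)$, with a factor independent of $\eta$. Here $\mathcal A^\eta$ is the decreasing event that no open path joins boundary spins of opposite signs. If $\eta'$ is $\eta$ with one of the two boundary rows negated, then $\mathcal A^{\eta'}\supset\mathcal A^\eta\cap\mathcal D$. By FKG,

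$$
Z_S^{\eta'}\ge\rho\,Z_S^\eta. \tag{11}
$$

**A path from $\sigma$ to $-\sigma$.** Draw $\sigma$ from $\bar\pi$, and let $Y_0=\sigma$ and $Y_J=-\sigma$. For $0<j<J$, form $Y_j$ by negating $\sigma$ on $S_1\cup\dots\cup S_{j-1}$ and then redrawing $S_0\cup S_j$ from its conditional law.

The configurations $Y_1$ and $Y_{J-1}$ have law $\bar\pi$. For $1<j<J-1$, the negation changes the weight of the spins outside $S_0\cup S_j$ only through $Z_{S_0}$ and $Z_{S_j}$. By (11), every $Y_j$ therefore has density at most $\rho^{-2}$ with respect to $\bar\pi$.

The configurations $Y_j$ and $Y_{j+1}$ agree outside $U_j=S_0\cup S_j\cup S_{j+1}$, where $S_J=S_0$. The conditional mean of $f$ given the spins outside $U_j$ is thus the same at both, and

$$
\|f(Y_j)-f(Y_{j+1})\|_2\le2\rho^{-1}\,\bar\pi(\operatorname{Var}_{U_j}f)^{1/2}.
$$

The set $U_j$ consists of one or two conditionally independent bands of height at most $6b$. Sum over $j$, and apply Lemma 7 and (10) with $\delta$ small. This gives

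$$
\|f(\sigma)-f(-\sigma)\|_2^2\le L^{C_\varepsilon}e^{(2+\varepsilon/2)L\tau}\,\bar{\mathcal E}(f). \tag{12}
$$

This is a Poincaré inequality for odd functions, and odd functions suffice. Indeed, the spectral gap $\lambda$ has an increasing eigenfunction [17]. (Increasing functions span all functions, so some increasing $f_0$ has a nonzero projection on the eigenspace. That projection is $\lim_te^{\lambda t}(e^{t\mathcal L}f_0-\bar\pi f_0)$, which is increasing.) For such an eigenfunction $f$, the function $f(\sigma)-f(-\sigma)$ is an odd eigenfunction, and it is nonzero at $+\mathbf 1$. So the zero-field relaxation time of the torus satisfies $\bar t_{\rm rel}\le L^{C_\varepsilon}e^{(2+\varepsilon/2)L\tau}$.

**Restoring the field.** Let $W=d\pi/d\bar\pi$ and $x=(1+\varepsilon\kappa/4)\log L$. The flip rates are bounded above and below, so for $0\le f\le1$,

$$
\operatorname{Var}_\pi f\le e^x\operatorname{Var}_{\bar\pi}f+\pi(W>e^x),\qquad
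\bar{\mathcal E}(f)\le Ce^x\mathcal E(f)+CN\bar\pi(W<e^{-x}).
$$

By Lemma 6 and Markov's inequality, for any fixed $k$ both probabilities are at most $e^{-kx}$ when $L$ is large. Since $N\bar t_{\rm rel}\le e^{C_\varepsilon x}$, a large $k$ gives $\operatorname{Var}_\pi f\le Ce^{2x}\bar t_{\rm rel}\,\mathcal E(f)+L^{-B}$. This is (E1). ∎

## Appendix C. The bottleneck: proof of (E2)

We first show that, for $\beta_c<\beta\le\beta_f$,

$$
\bar\pi(\mathcal B)\le L^Ce^{-2L\tau}. \tag{13}
$$

The argument is a form of the random-line bound [20].

**Contours.** Give the diagonals of Section 2 zero coupling. The dual of the resulting triangulation is a hexagonal lattice $H$ on the torus. Give weight $1$ to its edges across diagonals and weight $e^{-2\beta}$ to the others, and let $\mathrm{wt}$ denote the product of the weights of a set of edges. Contracting the edges of weight $1$ gives the dual square lattice, in which we measure positions. The edges of $H$ between opposite spins form vertex-disjoint cycles, the *contours*.

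For a vertex set $V$, let $Z(V)$ be the total weight of the even subgraphs on $V$. Contour configurations form one of the four homology classes of even subgraphs of $H$. The other three correspond to reversing couplings along a seam, which cannot increase the partition function, by the high-temperature expansion. Thus contour configurations have total weight at least $Z(H)/4$. A given union $\Gamma$ of cycles is therefore among the contours with probability at most $4\,\mathrm{wt}(\Gamma)Z(H\setminus\Gamma)/Z(H)$.

For vertices $y,z$, sum over the simple paths $P$ from $y$ to $z$ in $V$. The high-temperature expansion and Griffiths' inequality give

$$
\sum_P\mathrm{wt}(P)\frac{Z(V\setminus P)}{Z(V)}\le\langle\sigma_y\sigma_z\rangle_V\le\langle\sigma_y\sigma_z\rangle_H. \tag{14}
$$

Here the hyperbolic tangent of each coupling is the weight of its edge. The model on $H$ is thus the Ising model at $\hat\beta$ on the dual torus. With $n=\lfloor L/3\rfloor-2$, (8) bounds (14) by $\psi(n)$ when $y$ and $z$ are at distance $n$.

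**Two long paths.** Suppose that $\sigma\in\mathcal B$. If one contour is noncontractible, then so is a second, because the contours together have trivial homology modulo two. Cut each of the two open at one edge.

Otherwise all contours lift to closed curves in the plane, and there cannot be infinite clusters of both signs. Some finite cluster then has diameter at least $L-2$, and so does the contour around it. Cut this contour at two extreme points.

In both cases we obtain two disjoint paths that cover the vertices of a union $\Gamma$ of contours. The lift of each has endpoints at distance at least $L-3\ge3(n+1)$. By deleting three more edges, split each into three paths with endpoints at distance $n$ and a remainder. Deleting edges does not decrease $\mathrm{wt}$. Fix the sixteen endpoints, and sum over the eight paths one at a time using (14). This gives $\bar\pi(\mathcal B)\le4(2N)^{16}\psi(n)^6$, which proves (13).

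**Restoring the field.** For large $\kappa$, (13) and symmetry give $\bar\pi(\Omega^\pm)\ge1/3$. Lemma 6 and Hölder's inequality then give

$$
\pi(\Omega^\pm)\ge\frac{\bar\pi(\Omega^\pm)^2}{\bar\pi(1/W)}\ge e^{-C\kappa^{1/4}},\qquad
\pi(\mathcal B)\le e^{C_k\kappa^{1/4}}\,\bar\pi(\mathcal B)^{1-1/k}. \tag{15}
$$

Since $L\tau=\kappa\log L$, taking $k$ and then $K$ large proves (E2). ∎

## Appendix D. Inside a mode: proofs of (E3) and (E4)

We treat $\nu^+$ for both signs of $h$, and the statements for $\nu^-$ follow by symmetry. Put $B'=B+5$. We choose a large $K_1$ depending on $B$, and afterwards a much larger $K$. Define two scales,

$$
R=\Big\lceil\frac{K_1\log L}{\tau}\Big\rceil,\qquad R'=2R+\Big\lceil\frac{K_1\kappa^{1/4}}{\tau}\Big\rceil .
$$

We have $R'/L\le CK_1\kappa^{-3/4}$. So $R'/L$ and $u(5R')$ are as small as we wish once $\kappa\ge K$. The larger scale is needed because the field can make $\Omega^+$ very improbable.

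**Plus circuits.** For $n\le L/8$, let $\mathcal C_n$ be the event that a nearest-neighbor circuit of plus spins in $\Lambda_{2n}\setminus\Lambda_n$ surrounds $\Lambda_n$. At zero field,

$$
\bar\pi(\Omega^+\setminus\mathcal C_n)\le L^4e^{-\tau n},\qquad
\bar\pi^+_{\Lambda_{n'}}(\mathcal C_n^c)\le L^4e^{-\tau n}\quad\text{for }2n\le n'\le L/4. \tag{16}
$$

Indeed, by (8), except with this probability no dual FK path has diameter $n$ or more. The annulus then contains an open circuit. In the box, that circuit is connected to the boundary, so it is plus. On the torus, its lifted FK cluster is infinite, so it is plus whenever $\sigma\in\Omega^+$.

Condition on the outermost plus circuit in the annulus and on the spins outside it. Membership in $\Omega^+$ does not depend on the spins inside. Under $\nu^+$ these therefore have the Ising law with plus boundary. For an increasing function $f$ of the spins in $\Lambda_n$ with $|f|\le1$, it follows that

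$$
\pi^+_{\Lambda_{2n}}(f)-2\nu^+(\mathcal C_n^c)\le\nu^+(f)\le\pi^+_{\Lambda_n}(f)+2\nu^+(\mathcal C_n^c). \tag{17}
$$

By Cauchy–Schwarz, Lemma 6, (15) and (16),

$$
\nu^+(\mathcal C_{R'}^c)\le e^{C\kappa^{1/4}}L^2e^{-\tau R'/2}\le L^{-B'}.
$$

Now apply (17) with $n=R'$ and $f=\mathbf 1_{\mathcal C_R}$. Since $u(5R')\le1$, Lemma 6 and (16) give

$$
\nu^+(\mathcal C_R^c)\le CL^2e^{-\tau R/2}+2L^{-B'}\le3L^{-B'}.
$$

So (17) holds at $n=R$ with errors at most $6L^{-B'}$.

**Proof of (E3).** Let $X$ and $X^+$ be the states at time $t_0$ of the runs from $\nu^+$ and from $+\mathbf 1$. For each site $i$, run the sampler in $i+\Lambda_{2R}$ with plus boundary from $+\mathbf 1$, and let $F_i$ be its spin at $i$ at time $t_0$. The monotone coupling gives $X\le X^+\le F$.

By Lemma 7, the box has relaxation time at most $L^Ce^{C\tau R}\le L^{C_B}$, and its smallest equilibrium probability is at least $e^{-CN}$. For a suitable $t_0=L^{C_B}$, therefore,

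$$
\mathbb EF_i\le\pi^+_{\Lambda_{2R}}(\sigma_0)+L^{-B'}\le\nu^+(\sigma_i)+7L^{-B'}.
$$

By (2) and (E2), the law of $X$ is within $t_0NL^{-\kappa}\le L^{-B'}$ of $\nu^+$, provided that $K$ is large. Hence

$$
\mathbb P(X\ne F)\le\sum_i(\mathbb EF_i-\mathbb EX_i)\le9NL^{-B'}. \tag{18}
$$

This proves (E3). ∎

**Proof of (E4).** Let $f$ be the mean spin in $\Lambda_{R/2}$. By translation invariance, $\nu^+(f)=\nu^+(M)/N$. Let $Q$ be $\Lambda_R$ or $\Lambda_{2R}$. By (9), $|\bar\pi_Q^+(f)-m|\le L^{-B'}$. Griffiths' inequality and Lemma 6 give $\bar\pi_Q^+(f^2)\le C\theta(R)^2\le Cm^2$. By Cauchy–Schwarz and Lemma 6 again,

$$
|\pi_Q^+(f)-\bar\pi_Q^+(f)|\le\big(\bar\pi_Q^+(W^2)-1\big)^{1/2}\,\bar\pi_Q^+(f^2)^{1/2}\le C\,u(5R)^{1/2}\,m .
$$

Since $m\ge L^{-1/8}/C$, (17) shows that $|\nu^+(M)-Nm|\le\varepsilon Nm/2$ for large $K$ and all admissible $h$. Write $\nu^+_x$ for $\nu^+$ at $h=x$. Spin-flip symmetry gives

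$$
\log\frac{\pi(\Omega^+)}{\pi(\Omega^-)}=\log\frac{\nu_0^+(e^{hM})}{\nu_0^+(e^{-hM})}=\int_{-h}^h\nu_x^+(M)\,dx,
$$

which proves the first part.

At $\beta=\beta_f$ we have $R\le C_B\log L$. The sum $\sum_iF_i$ has mean at least $Nm/2$. It is a function of independent update histories, one for each site, and changing one history changes it by at most $CR^2$. The bounded differences inequality gives $\mathbb P(\sum_iF_i\le0)\le e^{-N/(CR^4)}$. Together with (18), and since the law of $X$ is within $L^{-B'}$ of $\nu^+$, this shows that $\nu^+(M\le0)\le L^{-B}$. ∎
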